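# On the exact rate of convergence of least squares estimates based on hierarchical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer and Kohler (2019) bounded the expected $L_2$ error of a truncated least squares neural network estimate by a constant times $(\log n)^3n^{-2p/(2p+d^*)}$, for $(p,C)$-smooth generalized hierarchical interaction models of order $d^*$. We consider two or more covariates and admissible activation functions with two bounded continuous derivatives. It is shown that in the worst case every minimizer of the empirical risk attains this bound, including the third power of the logarithm. For the logistic squasher, one fixed distribution with bounded response attains it for infinitely many $n$.

We then allow any fixed depth, any deterministic network size and any deterministic weight bound between $n^2$ and a power of $n$. With the same truncation, the best worst-case rate of these estimates is exactly $((\log n)^2/n)^{2p/(2p+d^*)}$. If the noise has only finitely many moments, their best rate is slower by a power of $n$, which we determine.

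*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* least squares, lower bounds, neural networks, nonparametric regression, rate of convergence.

## 1 Introduction

### 1.1 Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $[0,1]^d\times\mathbb R$, with $\mathbf EY^2<\infty$. An estimate $m_n$ of the regression function $m(x)=\mathbf E\{Y\mid X=x\}$ is judged by its expected $L_2$ error

$$\mathcal R(m_n)=\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

As in Györfi et al. (2002), the design distribution $\mathbf P_X$ is arbitrary.

### 1.2 Rate of convergence and curse of dimensionality

For functions of smoothness $p$ in $d$ variables, the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)). Kohler and Krzyżak (2017) proposed a class of compositions in which a smaller number $d^*\le d$ takes the place of $d$. We state it with explicit constants, because we will take suprema over it.

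**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$, and let $C>0$. The set $\mathcal G$ consists of all $g:\mathbb R^{d^*}\to\mathbb R$ whose partial derivatives of order $0,\dots,q$ are bounded by $C$, and whose partial derivatives of order $q$ are Hölder continuous with exponent $s$ and constant $C$.

**Definition 2.** Let $K_0\in\mathbb N$. The set $\mathcal M_0$ consists of all functions $g(a_1^Tx,\dots,a_{d^*}^Tx)$ with $g\in\mathcal G$ and $\|a_j\|_\infty\le1$. The set $\mathcal M_{i+1}$ consists of all functions

$$\sum_{k=1}^{K_0}g_k\big(f_{1,k}(x),\dots,f_{d^*,k}(x)\big),$$

where $f_{j,k}\in\mathcal M_i$ and each $g_k\in\mathcal G$ has Lipschitz constant $C$. We fix $l_0$ and call the members of $\mathcal M=\mathcal M_{l_0}$ the **$(p,C)$-smooth generalized hierarchical interaction models of order $d^*$ and level $l_0$**.

### 1.3 Neural networks

Bauer and Kohler (2019) minimize the empirical $L_2$ risk over sigmoidal networks with bounded weights, and then truncate the minimizer at a height of order $\log n$. For the above models and sub-Gaussian $Y$ they prove

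$$\mathcal R(m_n)\le c\,(\log n)^3\,n^{-\frac{2p}{2p+d^*}}.\tag{1}$$

The power of $n$ is optimal by Stone's theorem. Two of the logarithms enter the proof as the squared truncation height, and the third comes from a covering number.

Logarithmic factors also appear in Schmidt-Hieber (2020), Kohler and Langer (2021) and Langer (2021). They have recently been reduced for Hölder classes, Gaussian noise, and networks that are truncated *before* the minimization. Liu et al. (2026) need a single logarithm for smooth activation functions. For ReLU networks, Ou and Bölcskei (2024) need none for univariate Lipschitz functions, and Nagler (2026) needs none for arbitrary smoothness and dimension. One might therefore suspect that the factor $(\log n)^3$ in (1) is only a by-product of the proof.

### 1.4 Lower bounds for least squares estimates

To decide this, one needs a lower bound for the global minimizer of a nonconvex problem. The closest result known to us is due to Fan, Gu and Zhou (2024), who study uniformly bounded ReLU networks under heavy-tailed noise. Their lower bounds are sharp up to logarithmic factors, and they assert that *some approximate* minimizer is bad. Han and Wellner (2019) obtain lower bounds under heavy tails for specially constructed function classes.

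Two older ideas reappear below. An example of Devroye (see Chapter 10 in Györfi et al. (2002)) shows that piecewise linear least squares fits can extrapolate badly. In classification, points missed by the sample can cost a badly chosen empirical risk minimizer a logarithmic factor (cf., e.g., Auer and Ortner (2007)). For truncated least squares over linear spaces, in contrast, the logarithm coming from the covering number can be removed (Mourtada, Vaškevičius and Zhivotovskiy (2021)).

### 1.5 Main results in this article

Let $d\ge2$ and let the activation function be admissible in the sense of Definition 3 below. We show that (1) is the exact worst-case order of the error, however the minimizer is selected. This holds even if $m=0$ and $|Y|\le1$.

Next we determine how much can be gained by retuning the estimate. We allow any fixed depth, deterministic sizes, deterministic weight bounds between $n^2$ and a power of $n$, and a truncation height $\beta_n\ge\max\{1,K_0C\}$ that is at most polylogarithmic. Under sub-Gaussian noise the best worst-case rate is exactly

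$$\Big(\frac{\beta_n^2+\log n}{n}\Big)^{\frac{2p}{2p+d^*}}.$$

Thus (1) can be improved by retuning, but none of these estimates reaches $n^{-2p/(2p+d^*)}$. We also treat lighter and heavier tails.

Finally, one logarithm in (1) is already needed for uniform design and independent noise with values $\pm1$. All three are needed in the worst case for fully connected logistic networks with a fixed number $L\ge3$ of hidden layers and a large enough weight bound.

### 1.6 Notation

We write $T_\beta y=\max\{-\beta,\min\{y,\beta\}\}$. The components of $x$ are $x^{(1)},\dots,x^{(d)}$, and $\partial_2$ is the derivative with respect to $x^{(2)}$. We put $\langle f,g\rangle_n=\frac1n\sum_if(X_i)g(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and use the same notation for vectors in $\mathbb R^n$.

The letter $c$ denotes positive constants that may change from line to line. They depend only on quantities that do not vary with $n$. All statements are meant for sufficiently large $n$, and $o(\cdot)$ terms are uniform over the permitted parameters. Results of Bauer and Kohler are numbered as in their preprint of March 23, 2017.

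### 1.7 Outline

Section 2 defines the estimates and states the results. The proofs are given in Section 3.

## 2 Exact rates for least squares neural network estimates

From now on $d\ge2$. For $W\in\mathbb N$ and $\alpha>0$, let $\mathcal F_{d'}$ be the set of all functions

$$x\mapsto\sum_{i=1}^W\mu_i\,\sigma\Big(\sum_{j=1}^{4d^*}\lambda_{i,j}\,\sigma\big(\theta_{i,j}^Tx+\theta_{i,j,0}\big)+\lambda_{i,0}\Big)+\mu_0\qquad(x\in\mathbb R^{d'})$$

in which every weight has absolute value at most $\alpha$. We call these functions *blocks*. Put $\mathcal H^{(0)}=\mathcal F_d$ and

$$\mathcal H^{(l)}=\Big\{\sum_{k=1}^Kg_k(f_{1,k},\dots,f_{d^*,k})\ :\ g_k\in\mathcal F_{d^*},\ f_{j,k}\in\mathcal H^{(l-1)}\Big\}.$$

A *least squares estimate* is any measurable choice of

$$\tilde m_n\in\arg\min_{h\in\mathcal H^{(l)}}\sum_{i=1}^n|Y_i-h(X_i)|^2,\qquad m_n=T_\beta\tilde m_n.\tag{2}$$

The minimum exists by compactness. The numbers $K$ and $l$ are fixed, and need not equal $K_0$ and $l_0$. The sequences $W=W_n$, $\alpha=\alpha_n$ and $\beta=\beta_n$ are deterministic, and we assume that for some constant $A$

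$$n^2\le\alpha\le n^A,\qquad\max\{1,K_0C\}\le\beta\le(\log n)^A.\tag{3}$$

**Definition 3.** A nondecreasing function $\sigma:\mathbb R\to[0,1]$ is **admissible** if it has two bounded continuous derivatives, $\sigma'(t_\sigma)>0$ at some point $t_\sigma$, and $\max\{1-\sigma(y),\sigma(-y)\}\le1/y$ for all $y>0$.

This covers the $N$-admissible functions of Bauer and Kohler for every $N\ge1$, and in particular the logistic squasher $\sigma(y)=1/(1+e^{-y})$. Their Theorem 1 uses

$$W\asymp n^{\frac{d^*}{2p+d^*}},\qquad\beta\asymp\log n.\tag{4}$$

Up to logarithms, their weight bound is $n^{(3d^*+(4N+5)p+1)/(2p+d^*)}$. This exponent exceeds $5/2$, so (3) holds.

**Theorem 1.** *Let $\sigma$ be admissible, and assume (3) and (4).*

**a)** *For every sufficiently large $n$ there is a distribution with $m=0$ and $|Y|\le1$ for which every least squares estimate satisfies*

$$\mathcal R(m_n)\ge c\,(\log n)^3\,n^{-\frac{2p}{2p+d^*}}.\tag{5}$$

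**b)** *Let $\sigma$ be the logistic squasher. Then there are one distribution with $m=0$ and $|Y|\le1$ and a sequence of sample sizes tending to infinity along which every least squares estimate satisfies (5). Along this sequence, the untruncated estimate satisfies $\mathcal R(\tilde m_n)\to\infty$.*

**Remark 1.** The zero function belongs to every generalized hierarchical interaction model. The distributions in Theorem 1 therefore satisfy all assumptions under which (1) was proved.

To describe the effect of retuning, put $\xi=Y-m(X)$. Among the distributions with $m\in\mathcal M$ we consider three kinds of classes:

- $\mathcal D_a$ for $0<a<\infty$, defined by $\mathbf E\exp(|\xi|^a)\le3$;
- $\mathcal D_\infty$, defined by $|\xi|\le1$;
- $\mathcal D^{(r)}$ for $r>2$, defined by $\mathbf E|\xi|^r\le1$.

The class $\mathcal D_2$ corresponds to the assumption of Bauer and Kohler, and $\mathcal D_\infty$ is contained in all the others. With $2/\infty=0$, set

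$$\varrho_n(a)=\Big(\frac{\beta^2+(\log n)^{2/a}}{n}\Big)^{\frac{2p}{2p+d^*}},\qquad\nu=1-\frac2r.$$

**Theorem 2.** *Let $0<a\le\infty$ and $r>2$, and let $\beta$ be as in (3).*

**a)** *For every admissible $\sigma$, all $K$ and $l$, every sequence $W$ and every $\alpha$ as in (3), every least squares estimate satisfies*

$$\sup_{\mathcal D_a}\mathcal R(m_n)\ge c\,\varrho_n(a),\qquad\sup_{\mathcal D^{(r)}}\mathcal R(m_n)\ge c\,(n\log n)^{-\frac{2p\nu}{2p+\nu d^*}}.$$

**b)** *Let $\sigma$ be the logistic squasher. There are $K$, $l$, a weight bound $\alpha$ as in (3) and, for each of the two classes, a sequence $W$ such that every least squares estimate satisfies, respectively,*

$$\sup_{\mathcal D_a}\mathcal R(m_n)\le c\,\varrho_n(a),\qquad\sup_{\mathcal D^{(r)}}\mathcal R(m_n)\le c\,n^{-\frac{2p\nu}{2p+\nu d^*}}.$$

**Remark 2.** If $\beta\asymp\log n$ and $a\ge1$, retuning lowers the exponent of the logarithm in (1) from $3$ to $4p/(2p+d^*)$, and no further. For bounded noise and constant $\beta$, part b) gives the rate $n^{-2p/(2p+d^*)}$ without any logarithm. Hence the loss in Theorem 1 is caused by the estimate, and is not inherent in the estimation problem.

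The distributions behind Theorem 1 have a discrete design that is adapted to the network class, and their noise depends on $X$. One logarithm remains without these features.

**Theorem 3.** *Let $\sigma$ be admissible, assume (3), and let $n^\gamma\le W\le n^{1-\gamma}$ for some $\gamma>0$. Let $X$ be uniform on $[0,1]^d$, and let $Y$ be independent of $X$ and uniform on $\{-1,1\}$. Then every least squares estimate satisfies $\mathcal R(m_n)\ge c\,W\log(n)/n$.*

The sparse architecture is not essential either.

**Theorem 4.** *Replace $\mathcal H^{(l)}$ in (2) by the fully connected logistic networks with a fixed number $L\ge3$ of hidden layers, $w$ neurons per layer and all weights bounded by $\alpha$. Assume $n^{L+3}\le\alpha<\infty$ and $n^\gamma\le w^2\le n^{1-\gamma}$ for some $\gamma>0$, and let $\beta$ be as in (3). For every sufficiently large $n$ there is a distribution with $m=0$ and $|Y|\le1$ for which every least squares estimate satisfies $\mathcal R(m_n)\ge c\,\beta^2w^2\log(n)/n$.*

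**Remark 3.** We do not know whether (5) can occur with uniform design and independent noise. Theorem 2 makes no statement about data-dependent choices of the parameters.

## 3 Proofs

### 3.1 Outline of the proofs

A least squares estimate maximizes the *gain*

$$\Delta(h)=\sum_{i=1}^n\big(Y_i^2-|Y_i-h(X_i)|^2\big).$$

We never identify the maximizer. We construct one network with a large gain, and show that every network with at least this gain has a large error.

The main observation concerns the weight bound. The largest possible second derivative of a network is much smaller than the square of the slopes that it can realize. Hence there is a scale at which every network is almost affine, although on about $W$ segments the slopes can still be chosen freely (Lemma 3). To fit the noise at one point of such a segment, the estimate must then commit an error at another point (Lemmas 4 and 6).

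We begin with two standard tools.

**Lemma 1.** *Let $W\le n$ and $\alpha\le n^A$. Then $\mathcal H^{(l)}$ contains an $n^{-1-p}$-cover of itself in the supremum norm on $[0,1]^d$ with at most $e^H$ elements. Here $H=c_1W\log n$ for a constant $c_1\ge1$.*

**Proof.** We argue as for Lemma 2 of Bauer and Kohler. A network has at most $cW$ weights, and the inputs of all its blocks are bounded by $n^c$. By the chain rule, its derivative with respect to each weight is bounded by $n^c$. It therefore suffices to restrict each weight to a grid of $n^c$ points. □

**Lemma 2.** *Under the assumptions of Lemma 1, let $\beta\ge1$ and $|m|\le\beta$. Then for every $t\ge1$*

$$\mathcal R(m_n)\le c\Big(\frac{(\beta^2+t^2)H}{n}+\mathbf E\{\xi^21_{\{|\xi|>t\}}\}+\mathbf E\min_{h\in\mathcal H^{(l)}}\|h-m\|_n^2\Big).$$

**Proof.** Put $\xi_i'=\xi_i1_{\{|\xi_i|\le t\}}-\mathbf E\{\xi_i1_{\{|\xi_i|\le t\}}\mid X_i\}$ and $\xi_i''=\xi_i-\xi_i'$. Then $\mathbf E\|\xi''\|_n^2\le\mathbf E\{\xi^21_{\{|\xi|>t\}}\}$.

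Condition on the design, let $h_0$ minimize $\|h-m\|_n$, and put $D=\|\tilde m_n-m\|_n$. By (2),

$$D^2\le\|h_0-m\|_n^2+2\langle\xi,\tilde m_n-m\rangle_n-2\langle\xi,h_0-m\rangle_n.$$

The last term has mean zero. Let $Z$ be the maximum of $|\langle\xi',\bar h-m\rangle_n|/\|\bar h-m\|_n$ over the elements $\bar h$ of the cover, with $0/0=0$. Hoeffding's inequality and the union bound give $\mathbf EZ^2\le ct^2H/n$. Furthermore,

$$\langle\xi,\tilde m_n-m\rangle_n\le\|\xi''\|_nD+Z(D+1/n)+2t/n.$$

Applying $2yD\le D^2/4+4y^2$ twice, we obtain the asserted bound for $\mathbf ED^2$. It also holds for $\mathbf E\|m_n-m\|_n^2$, since $\|m_n-m\|_n\le D$.

For $\bar h$ in the cover put $f=T_\beta\bar h-m$, so that $0\le f^2\le4\beta^2$. The multiplicative Chernoff bound yields

$$\mathbf P\Big\{\int f^2d\mathbf P_X-2\|f\|_n^2>y\Big\}\le e^{-ny/(32\beta^2)}\qquad(y>0).$$

Hence the maximum of these differences over the cover has expectation at most $32\beta^2(H+1)/n$. Replacing $\tilde m_n$ by the nearest $\bar h$ changes $(m_n-m)^2$ by at most $4\beta/n$. The assertion follows. □

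### 3.2 Networks with bounded weights on short segments

Given $\tau>0$, define

$$x_j(u)=(j/n,\ u\tau,\ 0,\dots,0)\qquad(j=1,\dots,n;\ 0\le u\le n).$$

**Lemma 3.** *Let $\sigma$ be admissible, assume (3), and let $V\in\mathbb N$ satisfy $V\le n$ and $2V\le W$. There is $\tau\in(0,n^{-3}]$ with the following properties.*

**a)** *For all $h\in\mathcal H^{(l)}$, all $j$ and all $u\in[1,n]$,*

$$\big|h(x_j(u))-u\,h(x_j(1))+(u-1)\,h(x_j(0))\big|\le c\,u^2V/n^2.$$

**b)** *Let $b\in[-1,1]^n$ have at most $V$ nonzero entries. There is $h_b\in\mathcal H^{(l)}$ that vanishes on $\{x:x^{(2)}=0\}$ and satisfies*

$$|h_b(x_j(u))-u\,b_j|\le c\,u\sqrt{V/n}\qquad(j=1,\dots,n;\ 0\le u\le n).$$

**c)** *Let $\sigma$ be logistic and $W\le n$. Then $|h_b(x)|\le e^{-n/5}$ for every $x\in[0,1]^d$ such that the interval $[x^{(1)},x^{(1)}+x^{(2)}]$ has distance at least $1/(2n)$ from $\{i/n:b_i\ne0\}$.*

**Proof.** Put $\Lambda=W\alpha^3$. The first partial derivatives of a block are bounded by $c\Lambda$, and the second ones by $cW\alpha^5=c\Lambda^2/(W\alpha)$. The chain rule and induction on $l$ give

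$$|\partial_2h|\le c\Lambda^{l+1},\qquad|\partial_2^2h|\le c\,\frac{\Lambda^{2l+2}}{W\alpha}\qquad(h\in\mathcal H^{(l)}).$$

Set

$$\omega=\Big\lfloor\frac W{2V}\Big\rfloor,\qquad\Gamma=\omega V\alpha^3\sigma'(t_\sigma)^2,\qquad\tau=\frac{2V}{\Gamma^{l+1}}.$$

Since $\omega V\ge W/4$, we have $\Gamma\ge c\Lambda$. Hence $\tau\le c\alpha^{-3}\le n^{-3}$ and $\tau^2|\partial_2^2h|\le cV^2/(W\alpha)\le cV/n^2$. By Taylor's formula,

$$\big|h(x_j(u))-h(x_j(0))-u\tau\,\partial_2h(x_j(0))\big|\le c\,u^2V/n^2.\tag{6}$$

Combining (6) at $u$ with $u$ times (6) at $1$ proves a).

For b), let $\phi(y)=\sigma(t_\sigma+y)-\sigma(t_\sigma)$ and define

$$F(x)=\omega\alpha\sum_{i:\,b_i\ne0}b_i\,\phi\Big(\alpha\Big[\phi\big(\tfrac\alpha2(x^{(1)}+x^{(2)}-\tfrac in)\big)-\phi\big(\tfrac\alpha2(x^{(1)}-\tfrac in)\big)\Big]\Big),$$

$$G(y)=\omega V\alpha\,\phi\big(\alpha\,\phi(\alpha y)\big).$$

Each outer $\phi$ is the difference of two neurons, one of which is constant. We realize the factors $\omega$ and $\omega V$ by repeating neurons. Then $F$ and $G$ use at most $2\omega V\le W$ neurons in the second layer, each with at most two inputs, and all weights are bounded by $\alpha$. So both are blocks, and $h_b=G\circ\dots\circ G\circ F$, with $l$ copies of $G$, belongs to $\mathcal H^{(l)}$.

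If $x^{(2)}=0$, then $F(x)=0$ and hence $h_b(x)=0$. Since $G'(0)=\Gamma$,

$$\tau\,\partial_2h_b(x_j(0))=\sum_ib_i\,\frac{\sigma'\big(t_\sigma+\alpha(j-i)/(2n)\big)}{\sigma'(t_\sigma)}.\tag{7}$$

The term with $i=j$ equals $b_j$. For $y\ge1$, Taylor's formula and Definition 3 give

$$y^{-1/2}\sigma'(y)\le\sigma(y+y^{-1/2})-\sigma(y)+c/y\le c/y.$$

The same argument applies for $y\le-1$. Thus $0\le\sigma'(y)\le c|y|^{-1/2}$ for $|y|\ge1$. As $\alpha\ge n^2$, the other terms in (7) have total absolute value at most

$$c\sum_{i\ne j,\ b_i\ne0}(n|i-j|)^{-1/2}\le c\sqrt{V/n}.$$

Now b) follows from (6), because $u^2V/n^2\le u\sqrt{V/n}$.

In c) we take $t_\sigma=0$. The two arguments in each square bracket of $F$ have the same sign and absolute value at least $n/4$. So each bracket has absolute value at most $e^{-n/4}$. Since $|\phi(y)|\le|y|$, we get $|h_b(x)|\le\Lambda^{l+1}e^{-n/4}\le e^{-n/5}$. □

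### 3.3 Errors at points missed by the sample

In this subsection and the next, the assumptions of Lemma 3 hold, $\varepsilon\in(0,1/9)$ is fixed, and

$$n^\varepsilon\le V\le n^{1-8\varepsilon}.\tag{8}$$

Let $R=n^\varepsilon$. If $\sigma$ is logistic and $W\le n$, we also permit $R=\sqrt n$. Put $B=Rn^{2\varepsilon}$ and $J=\lceil4Vn^\varepsilon\rceil$. We define a distribution by the following table, where $j=1,\dots,J$.

| value of $X$ | probability | value of $Y$ |
|---|---|---|
| $x_j(0)$ | $n^{2\varepsilon}/n$ | $0$ |
| $x_j(1)$ | $1/n$ | $\pm1$, equally likely |
| $x_j(B)$ | $\varepsilon\log(n)/n$ | $0$ |

These points have total mass at most $cn^{-5\varepsilon}$. With the remaining probability, $(X,Y)=(0,0)$. Thus $m=0$ and $|Y|\le1$.

**Lemma 4.** *With probability at least $3/4$, every maximizer $h$ of $\Delta$ satisfies*

$$\mathbf P_X\{x:|h(x)|>R\}\ge\frac{\varepsilon V\log n}{50\,n}.$$

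*In particular, $\mathcal R(m_n)\ge c\,\beta^2V\log(n)/n$.*

**Proof.** Let $N_j^0$, $N_j^1$ and $N_j^B$ count the observations at the three points of segment $j$, and let $U=\{j\le J:N_j^B=0\}$.

*Step 1: the sample.* We claim that, with probability at least $3/4$, the following four statements hold.

(i) At least $V$ indices $j\in U$ have $N_j^1=1$.

(ii) $N_j^0\ge n^{2\varepsilon}/2$ for all $j$.

(iii) $\sum_j\big((N_j^1)^2+N_j^B\big)\le J(\log n)^2$.

(iv) $\sum_{j\in U}(N_j^1)^2\le40V$.

Put $\pi=(1+\varepsilon\log n)/n$. A given index has the property in (i) with probability $(1-\pi)^{n-1}\sim e^{-1}n^{-\varepsilon}$. For two given indices the probability is $\frac{n-1}n(1-2\pi)^{n-2}\sim e^{-2}n^{-2\varepsilon}$. The number of such indices therefore has mean $(4/e+o(1))V$ and variance $o(V^2)$. So (i) holds with probability tending to one.

The same is true of (ii), which fails with probability at most $J\exp(-n^{2\varepsilon}/8)$. It is also true of (iii), by Markov's inequality.

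Finally, $\mathbf P\{j\in U\}\le n^{-\varepsilon}$ and $\mathbf E\{(N_j^1)^2\mid j\in U\}\le2+o(1)$. The sum in (iv) thus has mean at most $(8+o(1))V$, and (iv) fails with probability at most $1/5+o(1)$. This proves the claim. We now assume (i)–(iv).

*Step 2: a network with large gain.* Choose a set $S$ of $V$ indices as in (i). For $j\in S$ let $b_j$ be the response observed at $x_j(1)$, and let $b_j=0$ otherwise. We evaluate $\Delta(h_b)$ with Lemma 3 b).

- Observations at the origin and at the points $x_j(0)$ contribute zero.
- Observations at $x_j(1)$ with $j\in S$ contribute $(1-o(1))V$.
- Observations at $x_j(1)$ with $j\notin S$ cost at most $cJ(\log n)^2\sqrt{V/n}=o(V)$.
- Observations at $x_j(B)$ occur only for $j\notin S$. If $R=n^\varepsilon$, they cost at most $cJ(\log n)^2B^2V/n$, which is $o(V)$ by (8). If $R=\sqrt n$, they cost at most $ne^{-2n/5}$ by Lemma 3 c).

Hence every maximizer $h$ satisfies

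$$\Delta(h)\ge(1-o(1))V.\tag{9}$$

*Step 3: an upper bound on the gain.* Let $h\in\mathcal H^{(l)}$ be arbitrary. Let $\Delta_j$ be the contribution of segment $j$ to $\Delta(h)$. The origin contributes at most zero.

Suppose that $|h(x_j(B))|\le R$, and put $y=|h(x_j(0))|$. Lemma 3 a) gives

$$|h(x_j(1))|\le y+R/B+cBV/n^2\le y+2n^{-2\varepsilon}.$$

By (ii), it follows that

$$\Delta_j\le2N_j^1(y+2n^{-2\varepsilon})-N_j^0y^2\le\frac{(N_j^1)^2}{N_j^0}+4N_j^1n^{-2\varepsilon}\le6n^{-2\varepsilon}(N_j^1)^2.$$

Suppose next that $|h(x_j(B))|>R$ and $j\notin U$. Then $\Delta_j\le N_j^1-R^2\le(N_j^1)^2/R^2$, so the same bound holds. By (iii), all segments of these two kinds together contribute at most $6n^{-2\varepsilon}J(\log n)^2=o(V)$.

The remaining indices form the set $Q=\{j\in U:|h(x_j(B))|>R\}$. For them we use $\Delta_j\le N_j^1$. By (iv) and the Cauchy–Schwarz inequality,

$$\Delta(h)\le\sqrt{40V|Q|}+o(V).\tag{10}$$

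For a maximizer, (9) and (10) imply $|Q|\ge V/50$. Each point $x_j(B)$ has mass $\varepsilon\log(n)/n$, which proves the first assertion. The second follows because $\beta\le R$. □

### 3.4 Errors at points contained in the sample

The next lemma shows that a large correlation with bounded noise forces a large $L_2$ norm.

**Lemma 5.** *Let $H$ be as in Lemma 1 and let $t\ge1$. Assume that $Z=Y/t$ satisfies $|Z|\le1$ and is conditionally symmetric given $X$. For each $\gamma>0$ there is $\delta>0$, depending only on $\gamma$, such that the following holds with probability at least $1-e^{-H}$. For all $f=T_1(h/t)$ with $h\in\mathcal H^{(l)}$,*

$$\sum_{i=1}^nZ_if(X_i)\ge\gamma H\quad\text{implies}\quad n\,\mathbf E\{Z^2f(X)^2\}\ge\delta H.$$

**Proof.** Put $\lambda=6/\gamma$ and $\delta=e^{-\lambda}/4$. Let $\bar f=T_1(\bar h/t)$ with $\bar h$ in the cover, and suppose that $n\mathbf E\{Z^2\bar f(X)^2\}\le4\delta H$. For $|y|\le1$ we have $\cosh(\lambda y)\le1+e^\lambda y^2$. Therefore

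$$\mathbf P\Big\{\sum_iZ_i\bar f(X_i)\ge\gamma H/2\Big\}\le\exp\big(-\lambda\gamma H/2+4\delta He^\lambda\big)=e^{-2H}.$$

With probability at least $1-e^{-H}$, none of these events occurs.

Now suppose that $f$ violates the implication. The nearest $\bar f$ then satisfies $n\mathbf E\{Z^2\bar f(X)^2\}\le2\delta H+2/n\le4\delta H$ and $\sum_iZ_i\bar f(X_i)\ge\gamma H-1\ge\gamma H/2$. So one of the events occurs. □

**Lemma 6.** *Let $V=\lfloor W/2\rfloor$ satisfy (8), and let $0<a<\infty$ and $r>2$. There are distributions with $m=0$ in $\mathcal D_a$ and in $\mathcal D^{(r)}$ for which every least squares estimate satisfies, respectively,*

$$\mathcal R(m_n)\ge c\,(\log n)^{2/a}\,\frac{W\log n}n,\qquad\mathcal R(m_n)\ge c\,\Big(\frac Wn\Big)^{\nu}.$$

**Proof.** For $\mathcal D_a$, take $k=\lfloor\varepsilon\log n\rfloor$ and $t=(\varepsilon\log n)^{1/a}$. For $\mathcal D^{(r)}$, take $k=1$ and $t=(n/(36V))^{1/r}$. In both cases put $J=2\cdot6^kV$. By (8) and $6^k\le n^{2\varepsilon}$,

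$$t\ge2,\qquad kt^2\ge\log n,\qquad3Jkt^2\le n,\qquad6^k\sqrt{V/n}\to0.$$

We use the following distribution, where $j=1,\dots,J$ and the remaining mass is at $(0,0)$.

| value of $X$ | probability | value of $Y$ |
|---|---|---|
| $x_j(0)$ | $kt^2/n$ | $0$ |
| $x_j(1)$ | $kt^2/n$ | $0$ |
| $x_j(t)$ | $k/n$ | $\pm t$, equally likely |

In the first case $\mathbf E\exp(|Y|^a)\le1+Jkn^{\varepsilon-1}\le3$. In the second case $\mathbf E|Y|^r=1/3$. It suffices to prove $\mathcal R(m_n)\ge cVkt^2/n$.

*Step 1: the sample.* Call $j$ *good* if exactly $k$ observations fall on $x_j(t)$ and all their responses are positive. This has probability

$$\binom nk\Big(\frac k{2n}\Big)^k\Big(1-\frac kn\Big)^{n-k}\sim\frac{k^k}{k!}\,(2e)^{-k}\ge6^{-k}.$$

Two given indices are both good with probability

$$\frac{n!}{k!\,k!\,(n-2k)!}\Big(\frac k{2n}\Big)^{2k}\Big(1-\frac{2k}n\Big)^{n-2k}.$$

This is asymptotic to the square of the former probability, since $k^2/n\to0$. By Chebyshev's inequality, at least $V$ indices are good with probability tending to one.

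By Chernoff's bound, the probability that some $x_j(1)$ carries more than $6kt^2$ observations is at most $J2^{-6kt^2}\to0$. Also, with probability tending to one, the points $x_j(t)$ carry at most $2Jk$ observations in total. We work on the intersection of these three events.

*Step 2: a network with large gain.* Let $b_j=1/7$ for $V$ good indices, and $b_j=0$ otherwise. By Lemma 3 b), each selected segment contributes to $\Delta(h_b)$ at least

$$kt^2\Big(\frac27-\frac1{49}-\frac6{49}-o(1)\Big)=kt^2\Big(\frac17-o(1)\Big).$$

The other segments cost at most $cJkt^2\sqrt{V/n}=o(Vkt^2)$. Hence $\Delta(\tilde m_n)\ge Vkt^2/8$.

*Step 3: the error.* Put $f=T_1(\tilde m_n/t)$ and $Z_i=Y_i/t$. Truncation at $t$ does not increase any residual, so

$$\sum_iZ_if(X_i)\ge\frac{\Delta(\tilde m_n)}{2t^2}\ge\frac{Vk}{16}.\tag{11}$$

We claim that, with probability at least $1/2$,

$$\sum_{j=1}^Jf(x_j(t))^2\ge cV.\tag{12}$$

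In the first case $Vk\asymp H$, and $n\mathbf E\{Z^2g(X)^2\}=k\sum_jg(x_j(t))^2$ for every function $g$. So (12) follows from (11) and Lemma 5.

In the second case, let $s_j$ be the sum of the $Z_i$ observed at $x_j(t)$. Then $\mathbf E\sum_js_j^2=12V$, so $\sum_js_j^2\le48V$ with probability at least $3/4$. Now (12) follows from (11) and the Cauchy–Schwarz inequality.

Lemma 3 a) with $u=t$, together with $tV\le n$ and $\beta\ge1$, gives

$$|f(x_j(t))|\le|m_n(x_j(0))|+|m_n(x_j(1))|+c/n.$$

When (12) holds, we conclude that

$$\int m_n^2\,d\mathbf P_X\ge\frac{kt^2}n\Big(\frac13\sum_jf(x_j(t))^2-\frac{cJ}{n^2}\Big)\ge c\,\frac{Vkt^2}n.\qquad\square$$

### 3.5 Approximation of generalized hierarchical interaction models

For Theorem 2 we need the exact order of the approximation error. For ReLU networks and Hölder classes, the gain of a logarithm in part b) below is due to Shen, Yang and Zhang (2022) and Nagler (2026). Our proof uses a shared table of local patterns, an idea that goes back to Lupanov (1958). Part a) is the usual comparison of entropies.

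**Theorem 5.** *Let $W\le n$.*

**a)** *Let $\sigma$ be admissible and assume (3). There is $m\in\mathcal M$ with*

$$\inf_{h\in\mathcal H^{(l)}}\int_{[0,1]^d}|T_\beta h-m|^2\,dx\ge c\,(W\log n)^{-2p/d^*}.$$

**b)** *Let $\sigma$ be logistic and $W\ge n^\gamma$ for some $\gamma>0$. There are constants $K$, $l$ and $A\ge2$ such that the following holds with $\alpha=n^A$. For each $m\in\mathcal M$ and each set $\mathcal X\subset[0,1]^d$ of at most $n$ points, some $h\in\mathcal H^{(l)}$ satisfies*

$$\max_{x\in\mathcal X}|h(x)-m(x)|\le c\,(W\log n)^{-p/d^*}.$$

For part b), call a finite sequence of real functions on $\mathcal X$ a *program* if it starts with the $d$ coordinates and each later function is of one of two types:

- a polynomial in the earlier functions;
- $\psi\circ F$, where $F$ is an earlier function and $\psi$ is a step function with at most $W$ jumps, all at distance at least $1/(4n)$ from $F(\mathcal X)$.

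The program is *$D$-bounded* if its length and all degrees are at most $D$, and all function values, coefficients, step heights and jump positions are at most $n^D$ in absolute value.

**Lemma 7.** *Let $\sigma$ and $W$ be as in Theorem 5 b). For all $D,\kappa\in\mathbb N$ there are $K$ and $A$ such that every function of a $D$-bounded program is within $n^{-\kappa}$ on $\mathcal X$ of a network in $\mathcal H^{(D+1)}$ with $\alpha=n^A$.*

**Proof.** We use three facts.

First, fix $k\ge1$ and a point $y_0$ with $\sigma^{(k)}(y_0)\ne0$. By Taylor's formula, as in Lemma 4 of Bauer and Kohler,

$$\Big|\frac{\Theta^k}{\sigma^{(k)}(y_0)}\sum_{i=0}^k(-1)^{k-i}\binom ki\sigma\Big(y_0+\frac{iy}\Theta\Big)-y^k\Big|\le c\,\frac{|y|^{k+1}}\Theta\qquad(\Theta>0).$$

Use this with exponent $1$ in the first layer and exponent $k$ in the second. A block with polynomially bounded weights then approximates $y^k$ to any prescribed polynomial accuracy on any polynomially bounded range. By polarization, a polynomial of bounded degree in boundedly many variables is a linear combination of boundedly many powers of fixed affine forms. The coefficients of this combination depend linearly on those of the polynomial.

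Second, $\sigma\big(\alpha[\sigma(32n(y-z))-\frac12]\big)$ is within $4/\alpha$ of $1_{\{y>z\}}$ whenever $|y-z|\ge1/(8n)$. So one block approximates a step function of the program to any polynomial accuracy, even if its argument is perturbed by $1/(8n)$.

Third, let $j\ge1$. An affine combination of boundedly many members of $\mathcal H^{(j)}$ with polynomially bounded coefficients lies in $\mathcal H^{(j)}$ once $K$ and $A$ are enlarged.

By the first fact, the coordinates can be approximated in $\mathcal H^{(1)}$. Each further function of the program then costs one level, and earlier functions are carried along by approximating the identity. Each step magnifies the previous errors by at most $n^c$. There are at most $D$ steps, so the required accuracies can be fixed backwards from $n^{-\kappa}$. □

**Proof of Theorem 5.** a) Choose a smooth function with compact support on $\mathbb R$ that equals the identity on $[-C,C]$. Use a small multiple of it as outer function at every level. This shows that $\mathcal M$ contains $c\,g(x^{(1)},\dots,x^{(d^*)})$ for every $g\in\mathcal G$.

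The construction with disjoint bumps and the Varshamov–Gilbert bound (cf. Section 2.6 in Tsybakov (2009)) now gives more than $e^H$ members of $\mathcal M$ with pairwise $L_2$ distances at least $\delta=cH^{-p/d^*}$. Note that $n^{-1-p}=o(\delta)$. Suppose that each of them were within $\delta/4$ of some $T_\beta h$. By Lemma 1, two of them would then be within $\delta/3$ of the same $T_\beta\bar h$, which is impossible.

b) Let $g\in\mathcal G$, and let $U$ be a vector of $d^*$ functions of a program, all bounded by a constant. We append boundedly many steps that compute $g(U)$ up to an error $c(W\log W)^{-p/d^*}$.

For a small constant $c_2>0$ put $M=\lfloor c_2W^{1/d^*}\rfloor$ and $M'=\lfloor c_2(\log W)^{1/d^*}\rfloor$. Compute, componentwise,

$$I=\lfloor MU+\zeta\rfloor,\qquad Z=MU-I,\qquad I'=\lfloor M'Z+\zeta'\rfloor.$$

We choose the shifts $\zeta,\zeta'\in[0,1)^{d^*}$ so that, on $\mathcal X$, every number being rounded has distance at least $1/(4n)$ from the integers. This is possible because, in each component, the excluded shifts have measure at most $1/2$.

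If $c_2$ is small, $I$ ranges over a box with at most $W$ lattice points. Moreover, $Z\in[-1,1]^{d^*}$, $I'\in\{-M',\dots,M'\}^{d^*}$ and $\|Z-I'/M'\|_\infty\le1/M'$.

Let $P_i$ be the Taylor polynomial of degree $q$ of $z\mapsto g((i+z)/M)$ at zero. The remainders

$$g_i(z)=M^p\big(g((i+z)/M)-P_i(z)\big)$$

lie in a fixed Hölder ball of smoothness $p$ on $[-1,1]^{d^*}$. By Kolmogorov and Tikhomirov (1959), such a ball contains a $\delta$-cover in the supremum norm with at most $\exp(c\delta^{-d^*/p})$ elements. For $\delta=(M')^{-p}$ and small $c_2$, this number is at most $\sqrt W$.

Let $\iota(i)$ be the index of an element of this cover within $\delta$ of $g_i$. Let $P_{\iota,i'}$ be the Taylor polynomial of degree $q$ of element number $\iota$ at the point $i'/M'$. Then

$$\big|g(U)-P_I(Z)-M^{-p}P_{\iota(I),I'}(Z)\big|\le c\,(MM')^{-p}\le c\,(W\log W)^{-p/d^*}.$$

The index $\iota(I)$ and the coefficients of $P_I$ are functions of $I$. The coefficients of $P_{\iota(I),I'}$ are functions of $(\iota(I),I')$, which takes at most $\sqrt W(2M'+1)^{d^*}\le W$ values. A linear form encodes each of these two integer vectors injectively as one integer of size at most $n^c$. So $\iota(I)$ and all coefficients are obtained from step functions with at most $W$ jumps, placed at half-integers. One more polynomial step completes the computation.

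Apply this to all functions in the representation of $m$, from level $0$ upwards. The inputs $a_j^Tx$ at level $0$ are computed exactly. The outer functions are Lipschitz continuous, so by induction all inputs stay bounded and all errors are at most $c(W\log W)^{-p/d^*}$. The resulting program is $D$-bounded for a constant $D$. Lemma 7 with $\kappa\ge p+1$ and $\log W\ge\gamma\log n$ give the assertion. □

### 3.6 Proof of Theorem 1

Let $V=\lfloor W/2\rfloor$, and choose $\varepsilon$ so small that (8) holds. Part a) follows from Lemma 4 and (4).

For b), take $n_1$ large and $n_{k+1}\ge e^{n_k}$. Call the points in the table of Section 3.3, for $n=n_k$ and $R=\sqrt{n_k}$, *generation $k$*. Their first coordinates lie in $[1/n_k,\,5n_k^{-7\varepsilon}]$, so the generations are disjoint. Their masses $\pi_k\le cn_k^{-5\varepsilon}$ sum to less than one. Give every point of every generation the mass and the conditional law of $Y$ from its table, and put the remaining mass at $(0,0)$.

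Consider the sample size $n=n_k$. The counts of observations in generation $k$ have the same joint law as in Lemma 4, so Step 1 of its proof is unchanged. With probability at least $1-n_k\sum_{i>k}\pi_i\to1$, no observation belongs to a later generation.

The earlier generations have first coordinates at least $1/\log n$. By Lemma 3 c), they change $\Delta(h_b)$ by at most $3ne^{-n/5}$. Hence (9) remains true.

The earlier generations consist of at most $6\log n$ points. Suppose that one of them carries $N\ge1$ observations whose responses sum to $\Sigma$. It then contributes at most $\Sigma^2/N$ to the gain of any function, and this bound has expectation at most one. By Markov's inequality, these points contribute at most $(\log n)^2=o(V)$ in total, with probability tending to one. Hence (10) remains true.

Consequently, for large $k$ and with probability at least $1/2$, every minimizer satisfies

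$$\mathbf P_X\{x:|\tilde m_n(x)|>\sqrt n\}\ge\frac{\varepsilon V\log n}{50\,n}.$$

This gives (5), and also $\mathcal R(\tilde m_n)\ge\varepsilon V\log(n)/100\to\infty$. □

### 3.7 Proof of Theorem 2

a) Choose $\varepsilon$ so small that $n^{-4\varepsilon p/d^*}$ and $n^{-8\varepsilon}$ exceed both asserted lower bounds. If $W\le n$, take $X$ uniform and $Y=m(X)$, with $m$ from Theorem 5 a). This shows that both suprema are at least

$$c\,(W\log n)^{-2p/d^*}.\tag{13}$$

This settles the case $\lfloor W/2\rfloor<n^\varepsilon$. The case $\lfloor W/2\rfloor>n^{1-8\varepsilon}$ follows from Lemma 4 with $V=\lfloor n^{1-8\varepsilon}\rfloor$.

In the remaining case put $y=W\log n$. By Lemma 4, Lemma 6 and (13),

$$\sup_{\mathcal D_a}\mathcal R(m_n)\ge c\max\Big\{\big(\beta^2+(\log n)^{2/a}\big)\frac yn,\ y^{-2p/d^*}\Big\},$$

$$\sup_{\mathcal D^{(r)}}\mathcal R(m_n)\ge c\max\Big\{\Big(\frac y{n\log n}\Big)^\nu,\ y^{-2p/d^*}\Big\}.$$

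For $a=\infty$, the first line needs only Lemma 4 and (13). Minimizing over $y>0$ proves a).

b) Take $K$, $l$ and $\alpha$ from Theorem 5 b), applied with $\mathcal X=\{X_1,\dots,X_n\}$. For $n^\gamma\le W\le n$ and $y=W\log n$, Lemma 2 gives

$$\mathcal R(m_n)\le c\Big((\beta^2+t^2)\frac yn+\mathbf E\{\xi^21_{\{|\xi|>t\}}\}+y^{-2p/d^*}\Big).$$

On $\mathcal D_a$ choose $t=(2\log n)^{1/a}$. The middle term vanishes for $a=\infty$. For $a<\infty$ it is at most $ce^{-t^a/2}\mathbf E\exp(|\xi|^a)\le c/n$. The first assertion follows by choosing $W$ with $y\asymp(n/(\beta^2+t^2))^{d^*/(2p+d^*)}$.

On $\mathcal D^{(r)}$ choose $y\asymp n^{\nu d^*/(2p+\nu d^*)}$ and $t=(n/y)^{1/r}$. Then $\beta\le t$, and the middle term is at most $t^{2-r}=(y/n)^\nu$. All three terms are at most $c\,n^{-2p\nu/(2p+\nu d^*)}$. □

### 3.8 Proof of Theorem 3

Let $V=\lfloor W/2\rfloor$ and choose $\varepsilon$ such that (8) holds. Put $k=\lfloor\varepsilon\log n\rfloor$, $J=2\cdot6^kV$ and $z_j=jk/n$. Then $z_J\le1$.

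Call $j\le J$ good if exactly $k$ of the $X_i^{(1)}$ lie in $(z_{j-1},z_j]$ and all their responses equal $1$. By the calculation in Step 1 of Lemma 6, there is a set $S$ of $V$ good indices with probability tending to one. With probability at least $1-16(J+1)/n\to1$, no $X_i^{(1)}$ is within $8/n^2$ of any of $z_0,\dots,z_J$.

Define the blocks

$$F(x)=\sum_{j\in S}\sigma\Big(\alpha\Big[\sigma\big(\alpha(x^{(1)}-z_{j-1})\big)-\sigma\big(\alpha(x^{(1)}-z_j)\big)-\tfrac12\Big]\Big),\qquad G(y)=\sigma\Big(\alpha\Big[\sigma\big(\alpha(y-\tfrac12)\big)-\tfrac12\Big]\Big).$$

By Definition 3, the network $G\circ\dots\circ G\circ F\in\mathcal H^{(l)}$ is, at every $X_i$, within $4/n$ of the indicator that $X_i^{(1)}$ lies in a selected interval. Its gain is therefore at least $Vk-c$.

As in (11), it follows that $\sum_iY_i\,T_1\tilde m_n(X_i)\ge Vk/4\ge cH$. Lemma 5 with $t=1$ shows that $\int(T_1\tilde m_n)^2d\mathbf P_X\ge cH/n$ with probability tending to one. Since $m=0$ and $\beta\ge1$, the theorem follows. □

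### 3.9 Proof of Theorem 4

Put $v=\lfloor w/5\rfloor$ and $V=v^2$, and choose $\varepsilon$ such that (8) holds. For $R=n^\varepsilon$, the proof of Lemma 4 uses only parts a) and b) of Lemma 3, and the latter only for $b\in\{-1,0,1\}^n$. We verify these for the fully connected class with $\tau=\alpha^{-1}(4/\alpha)^L$.

Induction over the layers gives $|\partial_2^2h|\le c(w\alpha)^{2L+1}$. Thus $\tau^2|\partial_2^2h|\le cw^{2L+1}/\alpha\le n^{-2}$. This proves (6) and part a).

For part b), let $S\subset\{1,\dots,n\}$ have at most $v^2$ elements. Cut $\{1,\dots,n\}$ into at most $v$ consecutive pieces, each containing at most $v$ elements of $S$. Let $z_k(j)$ be the $k$-th element of $S$ in the piece containing $j$, or $0$ if there is none. Then

$$1_S(j)=\sum_{k=1}^v1_{\{j=z_k(j)\}}.$$

Put $\phi=\sigma-\frac12$ and let $x^{(1)}=j/n$. All $z_k$ are affine combinations, with coefficients bounded by $n$, of the same at most $v$ steps $1_{\{j>i\}}$. Each step is within $e^{-n}$ of $\sigma(2n(nx^{(1)}-i-\frac12))$. Also, $4n^2\phi(x^{(1)}/n)=j+O(1/n)$. So $v+1$ neurons in the first layer provide numbers $y_k$ with $|y_k-(j-z_k(j))|\le1/4$.

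With $2v$ neurons in the second layer we form

$$\sum_{k=1}^v\Big(\sigma\big(4n(y_k+\tfrac12)\big)-\sigma\big(4n(y_k-\tfrac12)\big)\Big)=1_S(j)+O(ne^{-n}).$$

The map $y\mapsto\sigma(4n(y-\frac12))$ carries this value to layer $L-1$ with the same accuracy. Let $\chi_\pm(x^{(1)})$ be the result for $S=\{j:b_j=\pm1\}$. All weights used so far are at most $cn^3$.

One further neuron per layer computes $y\mapsto\phi(\alpha y)$, starting from $x^{(2)}$. Let $\Phi(x^{(2)})$ be the result after $L-1$ layers. Then $\Phi(0)=0$ and $\Phi'(0)=(\alpha/4)^{L-1}$. Define

$$h_b=\alpha\sum_{\pm}\pm\Big[\sigma\big(\alpha\Phi+n(\chi_\pm-1)\big)-\sigma\big(n(\chi_\pm-1)\big)\Big].$$

This network has at most $4v+1\le w$ neurons per layer, and its weights are bounded by $\alpha$. It vanishes for $x^{(2)}=0$, and

$$\tau\,\partial_2h_b(x_j(0))=4\sigma'\big(n(\chi_+-1)\big)-4\sigma'\big(n(\chi_--1)\big)=b_j+O(e^{-n/2}).$$

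Together with (6), this proves part b). Lemma 4 now yields the theorem. □
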